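\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{The Closure of the Set of Secret Key Capacity Functions with Public and Secure Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cao and Kang found the one-way secret key capacity of correlated sources with a public channel and a secure link, and discussed how much key is gained by adding a secure bit or by making a public bit secure. We show that, for general finite alphabets, nothing more can be said. Every nonnegative concave function of the two rates that obeys three elementary exchange inequalities is approximated arbitrarily well, on any compact set of rates avoiding the origin, by the capacity function of a finite source. Moreover, any nondecreasing list of such functions is approximated by the capacities of a single source with $1,2,\dots,q$ and unlimited rounds. As an application, the two links together yield at most $4/3$ times the sum of what they yield alone, and this constant is optimal.
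\end{abstract}

\section{Introduction}
In the source model of Maurer \cite{maurer} and Ahlswede and Csisz\'ar \cite{ac}, Alice and Bob turn correlated observations into a key by talking in the presence of an eavesdropper Eve. Csisz\'ar and Narayan \cite{cn} determined the one-way capacity under a limit on the public rate, and Prabhakaran, Eswaran and Ramchandran \cite{per} replaced the public channel by a wiretap channel. Cao and Kang \cite{ck} gave Alice a public channel of rate $R_1$ and a secure link of rate $R_2$. They showed that the capacity is
\begin{equation}\label{ck}
\max\; I(U;Y|T)-I(U;Z|T)+R_2
\end{equation}
over $T\to U\to X\to(Y,Z)$ with $I(T;X|Y)\le R_1$ and $I(U;X|Y)\le R_1+R_2$. Xu and Cao \cite{xc} treated vector Gaussian sources.

Interaction is best understood when there is no secure link and Eve has no observation. In that setting Tyagi \cite{tyagi} showed that it can save communication, and Liu, Cuff and Verd\'u \cite{lcv} characterized the rate region. Golowich and Sudan \cite{gs}, building on \cite{bggs}, separated $r$ rounds from $r+2$ rounds.

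The discussion in \cite{ck} draws three lessons from (\ref{ck}). In their non-strict forms, they say that an added secure bit is worth at least one key bit, that making a public bit secure never hurts, and that doing so gains at most one key bit. One may expect further laws. For example, the two constraints in (\ref{ck}) involve nested auxiliary variables, which might tie together the values of the capacity at different rate pairs. The one-way capacity might also limit what interaction can add.

In this paper, we show that there is no further law that holds for all finite sources and is preserved under limits. We determine the closure of the set of capacity functions, jointly for any finite list of round numbers and for unlimited interaction. We know of no earlier result of this kind for the model of \cite{ck}, even with one round. The question is similar in spirit to that of the possible shapes of Kolmogorov's structure function \cite{vv}, and to the study of extension profiles of pairs of random variables \cite{mr}.

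The proof constructs a source that offers a prescribed menu of operating points. Independent component sources can all be used at once, whereas a menu calls for alternatives that exclude one another. We enforce the exclusion through Eve, who sees all of Bob's relevant tables encrypted with the same pad. The main work is a converse for this source that holds for any number of rounds. It does not pass through a single-letter formula.

Several ingredients are borrowed. The set of open indices in Section III is chosen as in the blockwise density method \cite{glmwz}. Conditionally independent copies are a standard device for information inequalities \cite{zy}, and the comparison with a conditionally independent law follows \cite{tw}. Hiding a correlation behind pointers is the idea of \cite{bggs}; we use a tree of pointers and round elimination \cite{mnsw,sv}.

\section{System Model and Main Result}
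Alice, Bob and Eve observe $X^n$, $Y^n$ and $Z^n$, drawn i.i.d. from a distribution on finite alphabets. Logarithms are to base 2. In an \emph{$r$-round code}, Alice and Bob have independent private randomness and speak alternately, with Alice speaking in the last round. In each round the speaker sends a public bit string and a secure bit string. Their lengths are fixed in advance and may be zero. Let $M_1$ collect the public strings and $M_2$ the secure strings, and let $M=(M_1,M_2)$. Finally, Alice and Bob compute keys $K,\hat K\in\{0,1\}^{\lfloor nR_K\rfloor}$.

The rate $R_K$ is achievable at $(R_1,R_2)$ if for every $\epsilon>0$ and all large $n$ some code satisfies
\begin{align}
\Pr\{K\ne\hat K\}&\le\epsilon,\\
H(K|Z^n,M_1)&\ge n(R_K-\epsilon),\label{secrecy}\\
\mathrm{length}(M_i)&\le n(R_i+\epsilon),\quad i=1,2.\label{length}
\end{align}
Let $C_r(R_1,R_2)$ be the supremum of the achievable rates. Define $C_\infty$ in the same way with no restriction on the number of rounds. The usual converse \cite{maurer,ac} gives $C_\infty\le I(X;Y)+R_2$. The case $r=1$ is the problem of \cite{ck}, where we have made explicit the private randomness and the key uniformity that are used in its proofs.

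Let $\Q=[0,\infty)^2\setminus\{(0,0)\}$. For $0<\eta<1$, let $\Q_\eta$ be the part of $\Q$ where $\eta\le R_1+R_2\le1/\eta$. We call a function $F$ on $\Q$ \emph{admissible} if it is nonnegative and concave and satisfies
\begin{align}
F(R_1,R_2+\rho)-F(R_1,R_2)&\ge\rho,\label{add}\\
0\le F(R_1-\rho,R_2+\rho)-F(R_1,R_2)&\le\rho,\label{move}
\end{align}
for all $\rho\ge0$ in (\ref{add}) and all $0\le\rho\le R_1$ in (\ref{move}).

\begin{Theorem}\label{main}
Let $q\ge1$, and let $F_1,\dots,F_q,F_\infty$ be real functions on $\Q$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1)$ there is a finite source such that $|C_r-F_r|\le\eta$ on $\Q_\eta$ for all $r\in\{1,\dots,q,\infty\}$.
\item[(b)] Each $F_r$ is admissible, and $F_1\le\dots\le F_q\le F_\infty$.
\end{enumerate}
\end{Theorem}

We now describe the sources used in the proof. A \emph{menu} is a finite list of items $(r_j,t_j,s_j,k_j)$, $j\in\mathcal J$. Here $r_j$ is a positive integer, and the other entries are dyadic rationals with $0\le t_j\le s_j$, $s_j>0$ and $k_j\ge0$. Informally, item $j$ gives $k_j$ units of key for $r_j$ rounds and $s_j$ units of communication, of which Eve already knows $t_j$. Let $L$ be a power of 8, large enough that all $Lt_j$, $Ls_j$ and $Lk_j$ are integers. One sample of the \emph{menu source} is generated as follows.

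\emph{Tables}: For each $j$, draw independently a uniform address $A_j\in\{0,1\}^{Ls_j}$ and a uniformly random function
\[
D_j:\{0,1\}^{Ls_j}\to\{0,1\}^{Lk_j}.
\]
Put $V_j=D_j(A_j)$ and $U_j=(A_j,V_j)$. Let $T_j$ be the first $Lt_j$ bits of $A_j$. We call $(U_j,D_j)$ the \emph{core pair}.

\emph{Trees}: For each $j$, take a complete tree of depth $h=r_j-1$ with branching $B=L^2$. Every internal node carries an independent uniform pointer to one of its children. The pointers at depth $h-1$ belong to Bob, those at depth $h-2$ to Alice, and so on alternately. Following the pointers from the root leads to a leaf $\Lambda_j$. At this leaf Alice's entry is $U_j$ and Bob's entry is $D_j$. At every other leaf the two entries are independent and uniform on the same alphabets. Each terminal observes its own pointers and its own leaf entries in all the trees. Note that each terminal's share of a tree is uniformly distributed.

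\emph{Eavesdropper}: Draw one independent uniform string $\Omega$ of $L\max_jk_j$ bits. For every $j$, Eve observes $\Lambda_j$, $T_j$ and the table
\begin{equation}\label{mask}
\tilde D_j(\cdot)=D_j(\cdot)\oplus(\text{the first $Lk_j$ bits of }\Omega).
\end{equation}

For weights $\alpha_j\ge0$ with $\sum_j\alpha_j\le1$, write $\bar t=\sum_j\alpha_jt_j$, and define $\bar s$ and $\bar k$ likewise. Let
\begin{equation}\label{lp}
\Phi_r(R_1,R_2)=\max_\alpha\;R_2+\bar k-(\bar t-R_1)^+,
\end{equation}
where the weights must satisfy $\bar s\le R_1+R_2$, and $\alpha_j=0$ whenever $r_j>r$.

\begin{Theorem}\label{menu}
Fix a menu and $\eta\in(0,1)$. As $L\to\infty$, the capacities of the menu source satisfy
\[
\tfrac1LC_r(LR_1,LR_2)=\Phi_r(R_1,R_2)+O(L^{-1/3}),
\]
uniformly over $r\in\{1,2,\dots,\infty\}$ and $(R_1,R_2)\in\Q_\eta$.
\end{Theorem}

Throughout, $R=R_1+R_2$, and the constants in $O(\cdot)$ depend only on the menu and on $\eta$.

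\section{The Converse}
We first prove that (a) implies (b) in Theorem \ref{main}, and then the upper bound in Theorem \ref{menu}.

\subsection{Necessity of the conditions}
The conditions in (b) are preserved under pointwise limits, so it suffices to check them for capacities. Adding an empty first round gives $C_r\le C_{r+1}\le C_\infty$. Running two codes in parallel on disjoint samples gives concavity. Sending fresh secure bits in the last round gives (\ref{add}). Moving public bits to the secure link gives the left inequality in (\ref{move}).

For the right inequality, take a code of key rate $R_K>\rho$ at $(R_1-\rho,R_2+\rho)$. Publish $\lfloor n\rho\rfloor$ of its secure bits, or all of them if there are fewer. Eve's new view $Z'$ satisfies $H(K|Z')\ge n(R_K-\rho-\epsilon)$. Now run this code on many independent blocks in parallel. For i.i.d. triples $(K,\hat K,Z')$, one public message from Alice of rate $H(K|\hat K)$ achieves the key rate $H(K|Z')-H(K|\hat K)$ \cite{ac,cn}. She appends this message to the last round. Since $H(K|\hat K)\le1+\epsilon nR_K$ and $\epsilon$ is arbitrary, $C_r(R_1,R_2)\ge R_K-\rho$.

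\subsection{The open tables}
Let $R_K$ be achievable for the menu source at $(LR_1,LR_2)$. Truncating a key preserves achievability, so we may assume $R_K\le L(R_2+\max_jk_j+1)$. Fix a code with $\epsilon=1/L$, and put $W=(M,K)$. Then $H(W)=O(nL)$.

An index $b=(i,j)$ denotes item $j$ of sample $i$. There are $N=n|\mathcal J|$ indices, and $A,U,T,D,\Lambda$ denote the vectors over all of them. For a set $\sigma$ of indices, let $k(\sigma)=\sum_{(i,j)\in\sigma}k_j$, and define $s(\sigma)$ and $t(\sigma)$ likewise. Let $\ell(\sigma)$ be the total number of bits in the tables $D_\sigma$.

In this subsection and the next, \emph{everything is conditioned on $\Lambda$}, which Eve knows, and we omit it from the notation. Given $\Lambda$, the core pairs have their original law, and the remaining pointers and entries act as independent private randomness. By the rectangle property of protocols,
\begin{equation}\label{rect}
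P(m,\kappa,\hat\kappa\,|\,u,d)=f(m,\kappa,u)\,g(m,\hat\kappa,d)
\end{equation}
for some $f$ and $g$, where $\kappa,\hat\kappa$ are the values of the keys. In particular $K\to(M,D)\to\hat K$ is a Markov chain, and Fano's inequality gives
\begin{equation}\label{fano}
H(K|M,D)\le H(K|\hat K)=O(n).
\end{equation}

Put $\delta=L^{2/3}$. When $(W,D,A)=(w,d,a)$, let $S$ be the set $\sigma$ that maximizes
\begin{equation}\label{open}
2^{\delta|\sigma|}\Pr\{A_\sigma=a_\sigma\,|\,w,d\},
\end{equation}
with ties broken by a fixed rule. We call the indices in $S$ \emph{open}, and write $\Psi=(S,D_S)$. The next lemma says that the messages and the open tables nearly determine the key.

\begin{Lemma}\label{key}
For any number of rounds,
\begin{align}
H(S,A_S|W,D)&\le(\delta+1)N,\label{small}\\
H(K,A_S|M,\Psi)&=O(nL^{2/3}).\label{det}
\end{align}
\end{Lemma}

\begin{proof}
\emph{Step 1: Open addresses have little entropy.} Fix $(w,d)$. For $e=(\sigma,a_\sigma)$, let
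\begin{align*}
\beta(e)&=\Pr\{A_\sigma=a_\sigma|w,d\},\\
\pi(e)&=\Pr\{(S,A_S)=e|w,d\}.
\end{align*}
Then $2^{-N}\beta$ is a probability distribution. Comparing with the empty set in (\ref{open}) shows that $\beta(e)\ge2^{-\delta N}$ whenever $\pi(e)>0$. The entropy of $\pi$ is at most its cross entropy with $2^{-N}\beta$, which proves (\ref{small}).

\emph{Step 2: The other addresses rarely collide.} Let $A'$ be a conditionally independent copy of $A$ given $(W,D,S,A_S)$, and let $S'=\{b\notin S:A'_b=A_b\}$. Suppose that $(w,d,a)$ produces $e=(\sigma,a_\sigma)$. For every $\tau$ disjoint from $\sigma$, the maximality of $\sigma$ gives
\begin{align*}
\Pr\{A'_\tau=a_\tau|w,d,e\}
&\le\frac{\Pr\{A_{\sigma\cup\tau}=a_{\sigma\cup\tau}|w,d\}}{\pi(e)}\\
&\le2^{-\delta|\tau|}\beta(e)/\pi(e).
\end{align*}
Summing over $\tau$ gives $\E[2^{\delta|S'|}\,|\,w,d,e]\le2^N\beta(e)/\pi(e)$. Averaging over $e$ gives $\E\,2^{\delta|S'|}\le4^N$. By Jensen's inequality,
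\begin{equation}\label{coll}
\E|S'|\le2N/\delta.
\end{equation}

\emph{Step 3: The correlation outside $S$ survives.} Put $p=L^{1/3}$ and $\Theta=(W,\Psi,A_S)$. Let $U^1,\dots,U^p$ be conditionally independent copies of $U$ given $(\Theta,D)$, that is, given $(W,D,S,A_S)$. Let $\nu_b$ be the number of distinct addresses that the copies have at index $b$. The copies reveal $\nu_b$ entries of the table $D_b$, so
\[
H(D|\Theta,U^1,\dots,U^p)\le\E\,\ell(S^c)-L\,\E\sum_{b\notin S}k(\{b\})\nu_b.
\]
Next, $H(\Theta)\le H(W,S,A_S)+\E\,\ell(S)$, and $H(W,S,A_S)=O(nL)$. Since $D$ is uniform,
\[
H(D|\Theta)\ge H(D)-H(\Theta)\ge\E\,\ell(S^c)-O(nL).
\]
Also, $\nu_b$ is at least $p$ minus the number of pairs of copies whose addresses agree at $b$. Therefore
\begin{align*}
p\,I(U;D|\Theta)&\ge I(U^1,\dots,U^p;D|\Theta)\\
&\ge pL\,\E\,k(S^c)-O(nLp^2/\delta)-O(nL),
\end{align*}
where the first line follows from the conditional independence of the copies, and the second from (\ref{coll}) applied to each pair. Dividing by $p$,
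\begin{equation}\label{lower}
I(U;D|\Theta)\ge L\,\E\,k(S^c)-O(nL^{2/3}).
\end{equation}

\emph{Step 4: There is hardly any other correlation.} For a fixed set $\sigma$, let $Q_\sigma$ be the law of $(U,D,M,K)$ obtained by making $U_b$ and $D_b$ independent and uniform for all $b\notin\sigma$, and running the same code. On the support of the true law $P$, we have $P/Q_\sigma=2^{Lk(\sigma^c)}$.

Let $Q$ be the law that chooses $S$ uniformly and then draws from $Q_S$. By (\ref{rect}), under $Q$ the variables $(U,K)$ and $D$ are independent given $(M,\Psi)$. A conditional mutual information is at most the divergence from any law with the corresponding conditional independence. Under $P$, the set $S$ is a function of the other variables. Hence
\begin{equation}\label{upper}
I(U,K;D|M,\Psi)\le\E\log\frac PQ=N+L\,\E\,k(S^c).
\end{equation}

\emph{Step 5: Conclusion.} Since $A_S$ is a function of $(U,\Psi)$,
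\[
I(U,K;D|M,\Psi)=I(K,A_S;D|M,\Psi)+I(U;D|\Theta).
\]
By (\ref{lower}) and (\ref{upper}), the first term on the right is $O(nL^{2/3})$. By (\ref{fano}) and (\ref{small}), so is $H(K,A_S|M,\Psi,D)$. Adding these two bounds gives (\ref{det}).
\end{proof}

\subsection{The rate bounds}
In each sample that has an open item, select an open item with the largest $k_j$. Let $\alpha_j$ be the expected fraction of samples in which $j$ is selected. Then $\sum_j\alpha_j\le1$, $\E\,s(S)\ge n\bar s$ and $\E\,t(S)\ge n\bar t$.

By (\ref{mask}), if $j$ is selected in a sample, then $Lk_j$ bits of that sample's pad let Eve decrypt all of its open tables. Thus
\begin{equation}\label{pad}
H(\Psi|Z^n)\le N+nL\bar k.
\end{equation}
Each value $(\sigma,d_\sigma,a_\sigma)$ of $(\Psi,A_S)$ has probability at most $2^{-\ell(\sigma)-Ls(\sigma)}$, while $H(\Psi)\le N+\E\,\ell(S)$. The same reasoning applies to $T_S$, and we obtain
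\begin{equation}\label{addr}
H(A_S|\Psi)\ge nL\bar s-N,\quad H(T_S|\Psi)\ge nL\bar t-N.
\end{equation}
From (\ref{length}) and (\ref{det}),
\begin{equation}\label{total}
H(K,A_S|\Psi)\le nLR+O(nL^{2/3}).
\end{equation}
Together with (\ref{addr}), this gives the sum rate bound
\begin{equation}\label{sum}
\bar s\le R+O(L^{-1/3}).
\end{equation}

We now bound the key in two ways. By (\ref{det}) and (\ref{pad}),
\begin{align}
H(K|Z^n,M_1)&\le H(\Psi|Z^n)+H(M_2)+H(K|M,\Psi)\nonumber\\
&\le nL(\bar k+R_2)+O(nL^{2/3}).\label{b1}
\end{align}
On the other hand,
\begin{align}
H(K|Z^n)&\le H(\Psi|Z^n)+H(K|\Psi,T_S)\label{c1}\\
&\le H(\Psi|Z^n)+H(K,A_S|\Psi)-H(T_S|\Psi)\label{c2}\\
&\le nL(\bar k+R-\bar t)+O(nL^{2/3}),\label{b2}
\end{align}
where (\ref{c1}) holds because $T_S$ is a function of $(\Psi,Z^n)$; (\ref{c2}) holds because $T_S$ is part of $A_S$; and (\ref{b2}) follows from (\ref{pad})--(\ref{total}). Combining (\ref{secrecy}), (\ref{b1}) and (\ref{b2}),
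\begin{equation}\label{rk}
R_K/L\le R_2+\bar k-(\bar t-R_1)^++O(L^{-1/3}).
\end{equation}

\subsection{The number of rounds}
It remains to show that an $r$-round code rarely opens an item with $r_j>r$. From here on, conditioning on $\Lambda$ is written explicitly. The following lemma is proved in the appendix.

\begin{Lemma}\label{rounds}
Let $\Pi$ consist of both shares of one tree of depth $h\ge1$, with leaf $\Lambda$, table $D$ and an address $A$ of $Ls$ bits. Let $\Gamma$ be independent of $\Pi$ and known to both terminals. Let $M$ be the transcript of a protocol with private randomness and at most $h$ rounds, the last of which is Alice's. If $c=I(M;\Pi|\Gamma)$, then
\[
H(A|\Gamma,M,\Lambda,D)\ge Ls\big(1-2^{h+1}\sqrt{c/B}\big)-1.
\]
\end{Lemma}

Let $\mathcal H$ be the set of indices $(i,j)$ with $r_j>r$. For $b\in\mathcal H$, let $\Pi_b$ be the tree at $b$, and let $\Gamma_b=(\Lambda_{b'},U_{b'})_{b'\ne b}$. Given $\Gamma_b$, the two terminals' shares of the other trees are independent of each other and of $\Pi_b$. They act as private randomness, so Lemma \ref{rounds} applies with $c_b=I(M;\Pi_b|\Gamma_b)$. The trees are independent given $(\Lambda,U)$, and hence
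\begin{align*}
\sum_{b\in\mathcal H}c_b&\le\sum_{b\in\mathcal H}\big[H(\Lambda_b,U_b)+I(M;\Pi_b|\Lambda,U)\big]\\
&\le H(\Lambda,U)+H(M)=O(nL).
\end{align*}

Given $(\Gamma_b,\Lambda_b,D_b)$, the complete data of Alice and Bob are independent, and they remain so given $M$. Thus conditioning on all of $D$ does not change the entropy in Lemma \ref{rounds}. By the chain rule, $B=L^2$ and the concavity of the square root,
\begin{align*}
H(A_{\mathcal H}|M,\Lambda,D)&\ge\sum_{b\in\mathcal H}H(A_b|\Gamma_b,M,\Lambda_b,D)\\
&\ge Ls(\mathcal H)-O(n\sqrt L).
\end{align*}
By (\ref{fano}) and (\ref{small}), the left side is at most $L\,\E\,s(\mathcal H\setminus S)+O(nL^{2/3})$. Hence $\E\,s(\mathcal H\cap S)=O(nL^{-1/3})$. Since every $s_j$ is positive,
\[
\sum_{j:\,r_j>r}\alpha_j=O(L^{-1/3}).
\]

Set these weights to zero. By (\ref{sum}) and $R\ge\eta$, scaling the others by $1-O(L^{-1/3})$ makes them feasible in (\ref{lp}). The right side of (\ref{rk}) changes by $O(L^{-1/3})$, which proves the upper bound in Theorem \ref{menu}.

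\section{The Achievability}
\subsection{A scheme for the menu source}
Take optimal weights in (\ref{lp}). A root-to-leaf path takes $O(\log L)$ bits to describe. Since $R\ge\eta$, scaling the weights by $1-O((\log L)/L)$ leaves room for one path per sample within the total rate $LR$.

Assign $\lfloor n\alpha_j\rfloor$ samples to item $j$, using each sample at most once. In such a sample, the terminals announce the pointers on the path to $\Lambda_j$ in rounds $r-r_j+1,\dots,r-1$. In round $r$, Alice sends $A_j$, so that both know $V_j$. She fills the rest of the total budget with fresh random bits. For $r=\infty$, we use $\max_jr_j$ rounds.

The transmitted bits are of two kinds.
\begin{itemize}
\item The \emph{exposed} bits are the pointers and the prefixes $T_j$. They are functions of $Z^n$.
\item The \emph{hidden} bits are the remaining address bits and the fresh bits.
\end{itemize}
The exposed bits go on the public channel as far as its budget allows, and the hidden bits take all the positions left over. The key consists of the values $V_j$ of the assigned items and the hidden bits sent on the secure link.

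In each sample, $\Omega$ is independent of the addresses and of Eve's observation, and $V_j$ is $\tilde D_j(A_j)$ masked by a prefix of $\Omega$. Only one item per sample is used. Hence the hidden bits and the values used are jointly uniform and independent of $Z^n$. The key is therefore error-free, uniform and perfectly secret. Its rate is at least
\[
L\big[R_2+\bar k-(\bar t-R_1)^+\big]-O(\log L),
\]
which completes the proof of Theorem \ref{menu}.

\subsection{From menus to admissible functions}
We now prove that (b) implies (a) in Theorem \ref{main}. Write $F_{q+1}=F_\infty$. For $0\le t\le s$ with $s>0$, define
\[
G_r(t,s)=F_r(t,s-t)-(s-t),
\]
so that $F_r(R_1,R_2)=R_2+G_r(R_1,R)$. By admissibility, $G_r$ is nonnegative, concave, nondecreasing in both arguments and 1-Lipschitz in $t$. Concavity and nonnegativity along a ray give
\begin{equation}\label{ray}
G_r(\theta t,\theta s)\ge\theta G_r(t,s),\quad0<\theta\le1.
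\end{equation}

Let $\gamma<\eta$ be a negative power of 2, and let $\lfloor\cdot\rfloor_\gamma$ denote rounding down to a multiple of $\gamma$. The menu consists of all items
\[
\big(r,\;t,\;s,\;\lfloor G_r(t,s)\rfloor_\gamma\big),
\]
where $1\le r\le q+1$, and $t,s$ are multiples of $\gamma$ with $0\le t\le s\le1/\eta$ and $s>0$.

Let $(R_1,R_2)\in\Q_\eta$. For any nonzero weights feasible for $\Phi_r$,
\[
\bar k\le G_r(\bar t,\bar s)\le G_r(\bar t,R)\le G_r(R_1,R)+(\bar t-R_1)^+,
\]
where the first step uses $G_{r_j}\le G_r$, concavity and (\ref{ray}). The zero weights give the value $R_2\le F_r$. Thus $\Phi_r\le F_r$.

Conversely, put all the weight on the item with round number $r$, $s=\lfloor R\rfloor_\gamma$ and $t=\lfloor R_1s/R\rfloor_\gamma$. By (\ref{ray}) and the Lipschitz property,
\[
\Phi_r(R_1,R_2)\ge R_2+(1-\gamma/\eta)G_r(R_1,R)-2\gamma.
\]
Here $G_r(R_1,R)\le G_{q+1}(1/\eta,1/\eta)$, and $\Phi_\infty=\Phi_{q+1}$. So for small $\gamma$ we have $|\Phi_r-F_r|\le\eta/2$ on $\Q_\eta$ for all $r\in\{1,\dots,q,\infty\}$. Choose $L$ so that the error in Theorem \ref{menu} is at most $\eta/2$.

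Finally, we dilute the source. With probability $1/L$, a sample is drawn from the menu source; otherwise all three terminals see a special blank symbol. The diluted source has capacity $\frac1LC_r(LR_1,LR_2)$ at $(R_1,R_2)$. Indeed, with high probability $(1+o(1))n/L$ samples are not blank, and a code for the menu source can be run on them. Conversely, take a code for the diluted source. By Markov's inequality, there is a typical pattern of blanks given which the error probability and the deficit $nR_K-H(K|Z^n,M_1)$ are at most $3\epsilon$ and $3n\epsilon$. Fixing this pattern gives a code for the menu source. This completes the proof of Theorem \ref{main}.

\section{Discussions}
Theorem \ref{main} turns extremal questions about all finite sources into elementary questions about concave functions. We first ask how much the two links can reinforce each other.

\begin{Corollary}
Let $R_1,R_2>0$ and $x=R_1/R$. For every finite source and every $r\le\infty$,
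\[
C_r(R_1,R_2)\le\frac{C_r(R_1,0)+C_r(0,R_2)}{1-x+x^2}.
\]
For each $r$ and each such rate pair, the factor $1/(1-x+x^2)$ cannot be reduced. Its largest value is $4/3$, at $R_1=R_2$.
\end{Corollary}

\begin{proof}
Let $f=C_r(R_1,R_2)$ and $g=\max\{f,R\}$. By admissibility,
\begin{align*}
C_r(R_1,0)&\ge xC_r(R,0)\ge x(f-R_2)\ge xf-x(1-x)g,\\
C_r(0,R_2)&\ge(1-x)C_r(0,R)\ge(1-x)g.
\end{align*}
The sum is at least $xf+(1-x)^2g\ge(1-x+x^2)f$.

For sharpness, apply Theorem \ref{main} with all the functions equal to the admissible function
\[
F(y_1,y_2)=y_2+\min\{y_1,\,x(y_1+y_2)\}.
\]
It has $F(R_1,R_2)=R$, $F(R_1,0)=x^2R$ and $F(0,R_2)=(1-x)R$.
\end{proof}

Next, consider the comparison made in \cite{ck}. Fix $R_1,R_2>0$. Write the rate of the separation-based scheme as $R_2+u$, where $u=C_1(R_1,0)$, and the rate of the joint scheme as $R_2+v$. Monotonicity and (\ref{ray}) give
\[
0\le u\le v\le(1+R_2/R_1)\,u.
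\]
Every pair $(u,v)$ in this range is a limit of pairs from finite sources, as the choice $G(t,s)=\min\{us/R_1,v\}$ shows.

The conclusions drawn for one round need not persist under interaction. The functions $F_1=R_2$, $F_2=R_1+R_2$ and $F_3=F_\infty=R_1+2R_2$ satisfy (b). For the approximating sources, up to an arbitrarily small error, the second round raises only the value of a public bit, and the third raises only the value of a secure bit. As another example, take $G_{2i-1}=i$ and $G_{2i}=i+\min\{s/2,1\}$ for finitely many $i$. At $R_1=R_2=1$, the advantage of the joint scheme over separation then alternates between nearly $0$ and nearly $1/2$ as rounds are added.

Theorem \ref{main} describes a closure, and the alphabets of our sources grow rapidly as $\eta$ decreases. We have not determined which functions occur exactly, or which further laws hold for alphabets of a given size.

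\section{Conclusion}
We characterized the limits of secret key capacity functions of finite sources with a public channel and a secure link. Nonnegativity, concavity, the exchange inequalities and monotonicity in the number of rounds are the only constraints. The proof uses a source whose capacity, for every number of rounds, is asymptotically the value of a prescribed linear program.

\appendix[Proof of Lemma \ref{rounds}]
By adding empty rounds at the start, assume that there are exactly $h$ messages $M^{(1)},\dots,M^{(h)}$. The pointers at depth $l-1$ then belong to the terminal that listens in round $l$.

Let $\Lambda^l$ be the node at depth $l$ on the path to $\Lambda$, and let $\Pi^l$ consist of both shares of the subtree at $\Lambda^l$. Then $\Pi^l$ is independent of $(\Gamma,\Lambda^l)$, and its law $\mu_l$ is that of a tree of depth $h-l$. Define
\begin{align*}
\Xi_l&=(\Gamma,\Lambda^l,M^{(1)},\dots,M^{(l)}),\\
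\epsilon_l&=\min_\nu\;\|P_{\Xi_l\Pi^l}-\nu\times\mu_l\|,
\end{align*}
where $\|\cdot\|$ is total variation distance and $\nu$ ranges over all distributions. Clearly $\epsilon_0=0$. We claim that
\begin{equation}\label{rec}
\epsilon_l\le2\epsilon_{l-1}+\sqrt{c/B}.
\end{equation}

Write $\Pi^{l-1}=(\Sigma,\Upsilon)$, where $\Sigma$ is the share of the speaker in round $l$. Then $\Sigma=(\Sigma_1,\dots,\Sigma_B)$ has independent uniform components, one for each child. Under $\mu_{l-1}$, the listener's share $\Upsilon$ is generated from $\Sigma$ by the following channel. Choose a uniform pointer $J$, draw $\Upsilon_J$ from $\Sigma_J$ according to $\mu_l$, and draw the other components uniformly.

Given $(\Gamma,\Lambda^{l-1})$, the data outside the subtree act as private randomness. Hence
\[
M^{(l)}\to(\Xi_{l-1},\Sigma)\to\Upsilon
\]
is a Markov chain. Let $P'$ be the law that keeps $(\Xi_{l-1},M^{(l)},\Sigma)$ and redraws $\Upsilon$ from $\Sigma$ through the channel above. The marginals of $P$ and $P'$ on $(\Xi_{l-1},\Sigma,\Upsilon)$ are both within $\epsilon_{l-1}$ of the same product law. By the Markov chain, $\|P-P'\|\le2\epsilon_{l-1}$.

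Now $\Xi_l$ is equivalent to $(\Xi_{l-1},M^{(l)},J)$, and $\Pi^l=(\Sigma_J,\Upsilon_J)$. Under $P'$, the pointer $J$ is uniform and independent of $(\Xi_{l-1},M^{(l)},\Sigma)$. The divergence of $P'_{\Xi_l\Pi^l}$ from $P'_{\Xi_l}\times\mu_l$ therefore equals
\begin{align*}
\frac1B\sum_{i=1}^B&I(\Sigma_i;\Xi_{l-1},M^{(l)})\le\frac1BI(\Sigma;\Xi_{l-1},M^{(l)})\\
&=\frac1BI(\Sigma;M^{(1)},\dots,M^{(l)}|\Gamma,\Lambda^{l-1})\le\frac cB,
\end{align*}
where the first inequality uses the independence of the $\Sigma_i$, and the last holds because $(\Sigma,\Lambda^{l-1})$ is a function of $\Pi$. Pinsker's inequality and the triangle inequality give (\ref{rec}). It follows that $\epsilon_h\le2^h\sqrt{c/B}$.

Under $\nu\times\mu_h$, the address $A$ is uniform and independent of $(\Xi_h,D)$. Hence, under $P$, the conditional law of $A$ given $(\Xi_h,D)$ has average distance at most $2\epsilon_h$ from the uniform law. By maximal coupling and Fano's inequality, a law on $Ls$ bits at distance $\theta$ from uniform has entropy at least $Ls(1-\theta)-1$. Since $\Xi_h=(\Gamma,\Lambda,M)$, averaging proves the lemma.

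\end{document}
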